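\documentclass[amsmath,amssymb,twocolumn,pra]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{hyperref}

\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cN{\mathcal{N}}
\def\fh{\mathfrak{h}}
\def\hw{\mathrm{hw}}
\def\Tr{\mathrm{Tr}}
\newcommand{\ket}[1]{| #1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A short proof of efficient circuit synthesis for generalized coherent states}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Somma's theorem that a circuit preparing an unknown
generalized coherent state can be found efficiently from estimated expectation
values. The proof uses no perturbation theory. It rests on one inequality of
Euclidean geometry: if the vector of expectation values of a coherent state is
close to any point of the dominant Weyl chamber, then the state is close to the
highest-weight state. For a Lie algebra of dimension $M$, precision $\epsilon$,
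and confidence level $1-\delta$, we need
$\cO(M^2\kappa\log(M/\delta)/\epsilon^2)$ copies of the state,
$\cO(M^3\log(M\kappa/\epsilon))$ classical operations, and
$\cO(M\log(M\kappa/\epsilon))$ simple unitaries. Here $\kappa$ is a normalized
inverse spectral gap, which also enters the original bounds and is treated there
as a constant. The number of unitaries matches the original one, while the number
of copies and the running time are smaller by factors of $M\kappa$ and $M$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

One way to learn a pure quantum state is to find a short circuit that prepares
it. This can be done with few measurements for some structured families, such as
matrix product states~\cite{CPF10} and stabilizer states~\cite{Mon17}. In
Ref.~\cite{Som18}, Somma showed how to do it for the generalized coherent states
(GCSs) of a semisimple Lie algebra. His method estimates the expectation values
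of a basis of the algebra and uses them as the coefficients of a Hamiltonian. It
then diagonalizes that Hamiltonian approximately, by Wildberger's extension of
the Jacobi method~\cite{Wil93,Som05}, and ends with some Weyl reflections.

The proof in Ref.~\cite{Som18} follows an eigenvector through these steps. The
unknown state is first identified as the top eigenvector of the ideal
Hamiltonian, using the characterization of GCSs as states of maximal
purity~\cite{BKO03}. Statistical and truncation errors are then treated
separately, by differentiating the eigenvector along paths of Hamiltonians whose
gaps must be kept open. A further argument places the resulting weight state in
the orbit of the highest-weight state. The convergence rate of the Jacobi method
is quoted from Ref.~\cite{Som05}.

Here we show that the eigenvector need not be followed at all. The vectors of
expectation values of GCSs lie on a sphere. Among them, the vector of the
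highest-weight state is a nearest one to every point of the dominant Weyl
chamber. Thus, any circuit that moves the measured vector close to that chamber
is correct, by the triangle inequality. This observation,
Eq.~\eqref{eq:key} below, replaces the purity theorem, all the perturbation
theory, and the orbit argument. The circuit itself comes from a single formula
for a plane rotation, Eq.~\eqref{eq:step}, which gives both the Jacobi steps and
the reflections, along with bounds on their number. We rely only on textbook
facts about roots and weights and on Hoeffding's inequality.

Several ingredients have appeared before. The algorithm is essentially that of
Ref.~\cite{Som18}, and its contraction argument is due to Jacobi and
Wildberger~\cite{Wil93}. Jacobi methods on Lie algebras, including variants that
sort the diagonal, are developed further in Refs.~\cite{KHH04,Kle}. Bounds on the
fidelity in terms of an energy and a gap were used in Refs.~\cite{SCB06,CPF10}.
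For pure free-fermionic states, Bittel \emph{et al.}~\cite{BMEL24} bounded the
trace distance by the Euclidean distance between correlation matrices and applied
this to tomography; our Eq.~\eqref{eq:chord} is the analogue for GCSs. That
rounding an estimate to a nearest admissible point at most doubles its error is a
familiar argument (cf.~\cite{GKKT20}). Our contribution is to combine these ideas
so that the error analysis takes a few lines. In a different setting, West
\emph{et al.}~\cite{WVGL26} recently showed that
$\cO((M+\log(1/\delta))/\epsilon^2)$ copies identify a GCS when they are measured
jointly. As in Ref.~\cite{Som18}, we measure one basis observable on each copy.

Section~\ref{sec:GCS} collects the facts we need about GCSs, and
Sec.~\ref{sec:problem} states the problem and the result. The proof is in
Sec.~\ref{sec:circuit}, and Sec.~\ref{sec:applications} comments on classical
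simulation. The Appendix, which is not used in the proof, discusses the size of
$\kappa$.

\section{Generalized coherent states}
\label{sec:GCS}

We keep the setting of Ref.~\cite{Som18}, but write $[X,Y]=XY-YX$. Let $\fh$ be
a real semisimple Lie algebra of observables, with bracket $i[X,Y]$ and dimension
$M=R+2L>0$, that acts irreducibly on a finite-dimensional Hilbert space $\cH$. A
Cartan-Weyl basis is given. It consists of a basis $H_1,\ldots,H_R$ of the Cartan
subalgebra $\fh_D$, raising operators $E^+_1,\ldots,E^+_L$, and lowering
operators $E^-_l=(E^+_l)^\dagger$. The observables
\begin{align}
\label{eq:basis}
 \{O_m\}_{m=1}^M=\{H_r,\ E^+_l+E^-_l,\ i(E^-_l-E^+_l)\}
\end{align}
are orthonormal for the inner product $(X,Y)=\Tr(XY)/\cN$, where $\cN>0$ is a
constant. We write $|X|=\sqrt{(X,X)}$ for the Euclidean norm, $\|X\|$ for the
operator norm, and $\|O\|=\max_m\|O_m\|$.

The highest-weight state $\ket{\hw}$ is the common eigenstate of $\fh_D$ that is
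annihilated by every $E^+_l$. The GCSs are the states $U\ket{\hw}$, with $U$ in
the group $G$ generated by $e^{i\fh}$. Conjugation by an element of $G$ is an
isometry of $\fh$.

We use four standard facts (Secs.~8.3, 20.2, 10.1--10.2, and 9.4 of
Ref.~\cite{Hum72}, respectively).
\begin{enumerate}
\item[(i)] For each $l$ there is a nonzero $A_l\in\fh_D$, called a positive root,
such that for all $H\in\fh_D$
\begin{align*}
 [H,E^\pm_l]=\pm(A_l,H)E^\pm_l\;,\quad [E^+_l,E^-_l]=A_l/2\;.
\end{align*}
The factor $1/2$ comes from $\Tr(E^+_lE^-_l)=\cN/2$.
\item[(ii)] The vectors $E^-_{l_k}\cdots E^-_{l_1}\ket{\hw}$, $k\ge0$, span
$\cH$.
\item[(iii)] Call a positive root simple if it is not a sum of two positive
roots. Every positive root is a sum of simple ones. The reflection of $\fh_D$
that reverses a simple root permutes the other positive roots.
\item[(iv)] The numbers $2(A_j,A_l)/|A_l|^2$ are integers between $-3$ and $3$.
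This is needed only for the running time.
\end{enumerate}
An element $D\in\fh_D$ is \emph{dominant} if $(A_l,D)\ge0$ for all $l$. By (iii),
it is enough to check this for the simple roots.

We collect the expectation values of a state $\ket\phi$ in the Hamiltonian
$F_\phi=\sum_m\langle O_m\rangle_\phi O_m$. This is the unique element of $\fh$
with
\begin{align}
\label{eq:F}
 (F_\phi,X)=\langle X\rangle_\phi\quad\text{for all }X\in\fh\;.
\end{align}
Hence $F_{U\phi}=UF_\phi U^\dagger$ for $U\in G$, and $|F_\phi|=|F_{\hw}|$ for
every GCS. Also, $F_{\hw}\in\fh_D$ because $\langle E^\pm_l\rangle_{\hw}=0$, and
(i) gives
\begin{align}
\label{eq:lower}
 (A_l,F_{\hw})=2\langle[E^+_l,E^-_l]\rangle_{\hw}
 =2\|E^-_l\ket{\hw}\|^2\ge0\;.
\end{align}
These numbers do not all vanish, since $\dim\cH>1$. We let $\Delta$ be the
smallest positive one.

By (i), a nonzero vector in (ii) is an eigenvector of each $H\in\fh_D$, with
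eigenvalue $\langle H\rangle_{\hw}-\sum_j(A_{l_j},H)$. If $k\ge1$, then
$E^-_{l_1}\ket{\hw}\ne0$ and so $(A_{l_1},F_{\hw})\ge\Delta$. Taking $H=D$
dominant, and then $H=F_{\hw}$, we find that every state $\ket\phi$ satisfies
\begin{align}
\label{eq:top}
 \langle D\rangle_{\hw}-\langle D\rangle_\phi&\ge0\;,\\
\label{eq:gap}
 \langle F_{\hw}\rangle_{\hw}-\langle F_{\hw}\rangle_\phi
 &\ge\Delta\left(1-|\langle\hw|\phi\rangle|^2\right).
\end{align}
One of the $E^-_l$ lowers the eigenvalue of $\ket{\hw}$ by exactly $\Delta$.
Thus $\Delta$ is the spectral gap of $F_{\hw}$, as in Ref.~\cite{Som18}. We define
\begin{align}
 \kappa=\|O\|^2/\Delta\;.
\end{align}
Since $\|E^-_l\|\le\|O\|$, Eq.~\eqref{eq:lower} shows that $\kappa\ge1/2$.

\section{The problem and the result}
\label{sec:problem}

We receive copies of an unknown GCS $\ket\psi$. The commutation relations of the
basis, the weights of $\ket{\hw}$, and $\|O\|$ are known. The allowed gates, or
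\emph{simple unitaries}, are
\begin{align}
\label{eq:gate}
 U=\exp\left\{i\left(\alpha E^+_l+\alpha^*E^-_l\right)\right\},
 \quad\alpha\in\mathbb C\;.
\end{align}
Global phases cannot be observed, so we measure errors by
\begin{align}
 d(\phi,\chi)=\min_{t\in\mathbb R}\|\ket\phi-e^{it}\ket\chi\|
 =\sqrt{2-2|\langle\chi|\phi\rangle|}\;.
\end{align}
Following Ref.~\cite{Som18}, we assign unit cost to arithmetic operations and
elementary functions, and we ignore roundoff.

\medskip
\noindent\textbf{Theorem.} \emph{Let $0<\epsilon,\delta<1$, and measure each
$O_m$ on}
\begin{align}
\label{eq:Q}
 Q=\left\lceil 32M\kappa\ln(2M/\delta)/\epsilon^2\right\rceil
\end{align}
\emph{copies of $\ket\psi$. From the $M$ sample means, a classical algorithm
computes simple unitaries $U_1,\ldots,U_K$, with}
\begin{align}
\label{eq:K}
 K\le L+\left\lceil L\ln(16M\kappa/\epsilon^2)\right\rceil,
\end{align}
\emph{in $\cO(M^3\log(M\kappa/\epsilon))$ operations. With probability at least
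$1-\delta$, the state $U_1\cdots U_K\ket{\hw}$ is within distance $\epsilon$ of
$\ket\psi$.}
\medskip

In this notation, Eqs.~(32)--(34) of Ref.~\cite{Som18} give
$\cO(M\log(M\kappa/\epsilon))$ unitaries, $\cO(M^4\log(M\kappa/\epsilon))$
operations, and $\cO(M^3\kappa^2\log(M/\delta)/\epsilon^2)$ copies. The theorem
implies all three bounds, for every algebra and every representation. The bounds
in the abstract of Ref.~\cite{Som18} are obtained there by taking
$\kappa=\cO(1)$. The theorem yields them under the weaker condition
$\kappa=\cO(M)$. We show in the Appendix that this condition holds for algebras
of Pauli operators. We also show that, without some condition, no number of these
measurements that depends only on $M$, $\epsilon$, and $\delta$ is sufficient.

\section{Simple unitaries for a coherent state}
\label{sec:circuit}

We begin with the inequality that controls all errors. \emph{For every GCS
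$\ket\phi$ and every dominant $D$,}
\begin{align}
\label{eq:key}
 d(\phi,\hw)\le\frac{2\,|F_\phi-D|}{\sqrt\Delta}\;.
\end{align}
To prove it, we expand squares using $|F_\phi|=|F_{\hw}|$ and Eq.~\eqref{eq:F}.
By Eq.~\eqref{eq:top},
\begin{align}
 |F_\phi-D|^2-|F_{\hw}-D|^2
 =2\langle D\rangle_{\hw}-2\langle D\rangle_\phi\ge0\;,
\end{align}
so the triangle inequality gives $|F_\phi-F_{\hw}|\le2|F_\phi-D|$. By
Eq.~\eqref{eq:gap},
\begin{align}
\nonumber
 |F_\phi-F_{\hw}|^2
 &=2\langle F_{\hw}\rangle_{\hw}-2\langle F_{\hw}\rangle_\phi\\
\label{eq:chord}
 &\ge2\Delta\left(1-|\langle\hw|\phi\rangle|^2\right)
 \ge\Delta\,d(\phi,\hw)^2\;.
\end{align}
This proves Eq.~\eqref{eq:key}. Note that $D$ need not have a gap, and that
$|F_\phi-D|$ need not be small.

It remains to rotate an estimate of $F_\psi$ until it is close to some dominant
element.

\subsection{Diagonalization and sorting}
\label{sec:DP}

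We show the following. \emph{Given $X\in\fh$ and numbers $b\ge\eta>0$ with
$|X|\le b$, we can find a dominant $D$ and a product $V=U_1\cdots U_K$ of simple
unitaries such that}
\begin{align}
\label{eq:sort}
 |V^\dagger XV-D|\le\eta\;,\quad
 K\le L+\lceil L\ln(b^2/\eta^2)\rceil\;.
\end{align}

Any $Y\in\fh$ splits orthogonally as $Y_D+Y_\perp$, where $Y_D\in\fh_D$ and
\begin{align}
 Y_\perp=\sum_l\left(y_lE^+_l+y_l^*E^-_l\right),\quad
 |Y_\perp|^2=\sum_l|y_l|^2\;.
\end{align}
Fix $l$, write $y_l=|y_l|e^{i\varphi}$, and set $E=e^{i\varphi}E^+_l$. By (i),
the orthonormal observables
\begin{align}
 S^x=E+E^\dagger,\quad S^y=i(E^\dagger-E),\quad S^z=A_l/|A_l|
\end{align}
satisfy $[S^x,S^y]=i|A_l|S^z$ and its cyclic permutations. Consider
$U=\exp(-i\theta S^y/|A_l|)$, which is the simple unitary with
$\alpha=i\theta e^{i\varphi}/|A_l|$. It commutes with the elements of $\fh_D$
orthogonal to $S^z$, and
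\begin{align}
 US^zU^\dagger=\cos\theta\,S^z+\sin\theta\,S^x\;.
\end{align}
Therefore $Y\to U^\dagger YU$ changes $Y_D$ only along $S^z$, where the component
$z=(Y,S^z)$ becomes $z\cos\theta+|y_l|\sin\theta$. We choose
$\theta=\arg(z+i|y_l|)$ and call this operation the \emph{$l$th rotation} of $Y$.
It gives
\begin{align}
\label{eq:step}
 (U^\dagger YU)_D=(Y_D-zS^z)+\sqrt{z^2+|y_l|^2}\;S^z\;.
\end{align}
Thus $|Y_D|^2$ grows by $|y_l|^2$. Since $|Y|$ is unchanged, $|Y_\perp|^2$ drops
by the same amount.

The procedure starts from $Y=X$ and records the unitary of each rotation.
\begin{enumerate}
\item While $|Y_\perp|>\eta$, apply the $l$th rotation for an $l$ that maximizes
$|y_l|$.
\item Replace $Y$ by $Y_D$. While some simple root has $(A_l,Y)<0$, apply the
$l$th rotation.
\end{enumerate}
In the first stage $|y_l|^2\ge|Y_\perp|^2/L$, so each rotation multiplies
$|Y_\perp|^2$ by at most $1-1/L\le e^{-1/L}$. This stage ends after at most
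$\lceil L\ln(b^2/\eta^2)\rceil$ rotations.

In the second stage $y_l=0$ and $z<0$. Then $Y$ stays in $\fh_D$, and
Eq.~\eqref{eq:step} is the reflection that reverses $A_l$. By (iii), the number
of indices $j$ with $(A_j,Y)<0$ drops by one. This stage ends after at most $L$
rotations, at a dominant element $D$. Finally, $V^\dagger XV-D$ is a conjugate of
the discarded term $Y_\perp$, whose norm is at most $\eta$. This proves
Eq.~\eqref{eq:sort}.

Each rotation costs $\cO(M^2)$ operations. We store the $M$ coordinates of $Y$,
from which $l$ and $\alpha$ are found within this cost. The update is
$Y\to e^{i\theta J}Y$, where the matrix of $J=[S^y,\,\cdot\,]/|A_l|$ is a
combination of two matrices of structure constants. A rotation about $S^x$ takes
$S^y$ to $S^z$. Hence, by (i) and (iv), $J$ is diagonalizable with eigenvalues in
$\{0,\pm\frac12,\pm1,\pm\frac32\}$. Interpolation at these seven points writes
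$e^{i\theta J}$ as a polynomial in $J$ of degree at most six, so six
matrix-vector products suffice. The simple roots are found once, in $\cO(M^3)$
operations: they are those whose $E^+_l$ occurs in no commutator of two raising
operators.

\subsection{Precision and number of copies}
\label{sec:prec}

Set $\eta=\epsilon\sqrt\Delta/4$. Let $o_m$ be the sample mean for $O_m$, and let
$X=\sum_mo_mO_m$. The outcomes are independent and lie in $[-\|O\|,\|O\|]$, so
Hoeffding's inequality~\cite{Hoe63} and Eq.~\eqref{eq:Q} give
\begin{align}
 \Pr\left(|o_m-\langle O_m\rangle_\psi|>\frac{\eta}{\sqrt M}\right)
 \le2e^{-\frac{Q\eta^2}{2M\|O\|^2}}\le\frac\delta M\;.
\end{align}
By the union bound, $|X-F_\psi|\le\eta$ with probability at least $1-\delta$.

We apply Sec.~\ref{sec:DP} to $X$ with $b=\sqrt M\|O\|$, which bounds $|X|$ for
all outcomes. Since $b^2/\eta^2=16M\kappa/\epsilon^2$, this gives
Eq.~\eqref{eq:K} and the stated running time. The state
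$\ket\phi=V^\dagger\ket\psi$ is a GCS with $F_\phi=V^\dagger F_\psi V$. Whenever
$|X-F_\psi|\le\eta$, we have
\begin{align}
 |F_\phi-D|\le|F_\psi-X|+|V^\dagger XV-D|\le2\eta\;,
\end{align}
and Eq.~\eqref{eq:key} yields
\begin{align}
 d(\psi,V\hw)=d(\phi,\hw)\le4\eta/\sqrt\Delta=\epsilon\;.
\end{align}
The theorem is proved.\hfill$\square$

\section{Application to classical simulation}
\label{sec:applications}

Reference~\cite{Som18} also uses circuit synthesis to simulate computations whose
final state is a GCS with classically computable expectation values
$\langle O_m\rangle_\psi$. In that case we take $X=F_\psi$, and no measurements
are needed. After $\cO(M^3\log(M\kappa/\epsilon))$ operations we have a sequence
of simple unitaries whose output reproduces the expectation value of any operator
$W$ to within $2\epsilon\|W\|$. These unitaries belong to $G$, which is the
setting of the classical simulation algorithms of Ref.~\cite{SBOK06}.

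\appendix

\section{The size of $\kappa$}
\label{app:kappa}

Suppose first that $\fh$ has an orthogonal basis of products of Pauli operators,
possibly restricted to an invariant subspace $\cH$. A common rescaling of the
$O_m$ does not change $\kappa$, so we take $\cN=\dim\cH$. The Pauli basis is then
orthonormal, and the Cauchy-Schwarz inequality gives $\|O\|^2\le M$. Pauli
products either commute or anticommute, so a maximal commuting subset of the
basis spans a Cartan subalgebra. For this subalgebra, $F_{\hw}$ is a signed sum
of commuting Pauli products, and its gap is at least $2$. All choices of Cartan
subalgebra and positive roots are conjugate under $G$, so they give the same gap.
Hence $\kappa\le M/2$.

In general, $\kappa$ is not bounded in terms of $M$. For a single spin $j$ we
have $\|O\|=\Delta=j$, so $\kappa=j$ while $M=3$. The next example shows that the
number of copies must depend on the representation when each copy is used for one
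measurement of some $O_m$.

Let $\mathfrak{su}(3)$ act on the irreducible subspace of
$(\mathbb C^3)^{\otimes N}\otimes\overline{\mathbb C^3}$ generated by
$\ket{\hw}=e_1^{\otimes N}\otimes\bar e_3$, and let the $O_m$ represent the eight
Gell-Mann matrices. Fix an orthonormal basis $u,v,v'$ of $\mathbb C^3$ such that
$u$ has a nonzero projection on every eigenspace of every Gell-Mann matrix. The
states
\begin{align}
 u^{\otimes N}\otimes\bar v\quad\text{and}\quad u^{\otimes N}\otimes\bar v'
\end{align}
are orthogonal GCSs. In either state, the outcome of measuring $O_m$ is
distributed as $T_N-T$. Here $T_N$ is the sum of $N$ independent outcomes of the
corresponding Gell-Mann matrix on $u$, and $T$ is an independent outcome on $v$
or $v'$.

The distinct eigenvalues of a Gell-Mann matrix form an arithmetic progression
with two or three terms, and each has positive probability on $u$. By the local
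limit theorem for lattice variables (Sec.~3.5 of Ref.~\cite{Dur19}), the point
probabilities of $T_N$ agree with their Gaussian approximation up to
$o(N^{-1/2})$, uniformly. Together with Chebyshev's inequality, this shows that
shifting $T_N$ by one or two steps of the progression changes its distribution by
$o(1)$ in total variation as $N\to\infty$. The outcome distributions for the two
states therefore differ by $o(1)$, for every $m$. A solution with $\epsilon=1/2$
and $\delta=1/3$ would distinguish the states with probability at least $2/3$.
Its number of copies must then tend to infinity with $N$, although $M=8$.

\end{document}
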